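# A Few Bits of Personalization Suffice for Approximate Pluralistic Alignment Under Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must competing AI providers know about their users for competition to serve those users? Collina, Goel, Roth and Shi showed that under Weak Market Alignment, each user obtains her aligned benchmark if providers recognize everyone, and may learn nothing if they recognize no one. We study the cases in between, where each provider offers a menu of models to each segment of his own partition of the users. We characterize exactly which users are guaranteed their benchmark: those who cannot reach a cycle of gain above one in a graph built from the alignment weights. A guarantee for all weights requires nearly full identification. Approximate alignment is far cheaper. With $k$ providers, $m$ segments each, and weights of bounded ratio, the optimal worst-case average regret is $\Theta(m^{-k/(k-1)})$, with constants independent of $k$ and of the number of users. If the providers must share one partition, it is $\Theta(m^{-1/(k-1)})$. A fixed small regret therefore takes a constant number of segments when providers are told different things about each user, and exponentially many in $k$ when they are told the same thing.

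## 1 Introduction

An AI provider may want its users to act in ways that are bad for them. Collina et al. [2025] showed that competition can correct this. If a user's utility is a nonnegative combination of the providers' utilities, then in equilibrium she does as well as she would with an aligned model. Collina, Goel, Roth and Shi [2026], henceforth CGRS, extended this to many users and found that the conclusion depends on personalization. Under their Weak Market Alignment condition, it holds if each provider can deploy a separate model for each user, and can fail completely if each must deploy one model for everyone.

This suggests a conflict between alignment and privacy, since the positive result asks every provider to identify every user. But deployments often lie between the two extremes. One provider has accounts, another sees only a region or a subscription tier, and a third publishes its weights. A browser or a regulator might reveal a coarse label for each user, and could reveal different labels to different providers.

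We ask *who needs to know what* about the users for competition to work. We answer this exactly for perfect alignment, and give tight rates for approximate alignment.

### 1.1 Our model and results

We give each provider a partition of the users into *segments*. He commits to a menu of conversation rules for each segment, and each user picks the best rule offered to her. As in CGRS, a user's benchmark is what she could get from an aligned provider holding the providers' common information. Her *regret* is her shortfall from it.

**Alignment weights.** Weak Market Alignment says that provider $j$ maximizes $\sum_i\lambda_{j,i}F_{j,i}$ and user $i$ maximizes $\sum_j w_{j,i}F_{j,i}$, where $F_{j,i}$ depends on her action and the state. Our results turn on the ratios $\rho_{j,i}=w_{j,i}/\lambda_{j,i}$.

- We describe the worst-case regrets, for any weights and partitions, by an explicit system of linear inequalities (Theorem 3.4). The accompanying upper bound (Theorem 3.2) has the personalized guarantee of CGRS as a special case.
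- A user is guaranteed zero regret if and only if she cannot reach a cycle of gain above one in an *exchange graph* (Theorem 4.2). Otherwise there is a market with the same weights in which she learns nothing useful.
- All users are guaranteed zero regret for all weights if and only if the partitions form a forest (Corollary 4.4). With $n$ users and $m_j$ segments for provider $j$, this is possible exactly when $\sum_j(n-m_j)\le n-1$. So an otherwise personalized market can always tolerate one anonymous provider, but not always two.
- Our main result (Theorem 5.1) concerns $k$ providers whose ratios lie within a constant factor of each other. Average regret $\varepsilon$ takes $\Theta(\varepsilon^{-(1-1/k)})$ segments per provider, however many users there are. With a shared partition the regret is $\Theta(m^{-1/(k-1)})$, so it takes $(\Theta(1/\varepsilon))^{k-1}$ segments. We also determine the rate for unequal budgets, up to a factor $O(k)$.
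- If providers weight all users equally, then $O(\varepsilon^{-1}\log k)$ segments suffice with no bound on the ratios (Theorem 6.1).

The upper bounds hold in all correlated equilibria, and the lower bounds use pure Nash equilibria. The lower bounds are worst-case statements, and a particular market may do better. Menus are an addition to the model of CGRS. Appendix A shows that they can be dropped in several standard settings.

### 1.2 Related Work

**Persuasion and competition.** Our model and benchmark come from CGRS, who build on Bayesian persuasion [Kamenica and Gentzkow, 2011] and on competition to be the receiver's chosen sender [Gradwohl et al., 2022; Collina et al., 2025]. The technique of averaging the providers' incentives over one common deviation is due to Collina et al. [2025] and CGRS. Our counterexamples build on the idea, from Theorem 4.1 of CGRS, of users who react alike but whom providers value differently. Babichenko et al. [2022] interpolate between public and private persuasion for a single sender, and compare the sender's value across communication structures.

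**Market segmentation.** In price competition, giving firms different information about consumers can intensify their rivalry [Li, 2020]. Dughmi et al. [2016] bound the welfare achievable when a monopolist receives few signals. We know of no earlier bounds on the user information needed by competing senders.

**Common priors.** The linear algebra of Section 4 has a classical counterpart. For positive weights, read users as states, providers as agents, segments as information cells, and $1/\rho_{j,i}$ as unnormalized posteriors. A certificate of zero regret is then a common prior. Common priors are characterized by the absence of agreeable bets [Samet, 1998] and by cycle equations [Rodrigues-Neto, 2009], and our forests correspond to the tight partition profiles of Hellman and Samet [2012]. Our contribution there is to show that this structure governs equilibrium alignment, and to treat zero weights, which make the condition directed and specific to each user.

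## 2 Preliminaries

**Players and information.** There are users $N=\{1,\dots,n\}$ and a finite set $K$ of providers. A state $y$, user features $x_i^U$ and provider features $x_j^P$ are drawn from a common prior. User $i$ has utility $u_i^U(a_i,y)\in[0,1]$, and provider $j$ has utility $u_j^P(a_{1:n},y)\in[0,1]$. All state, feature and action spaces are finite.

**Conversations.** A provider's *conversation rule* maps his features and the transcript so far to a distribution over next messages. The user speaks first. Each rule uses finitely many rounds and a finite alphabet, and these may be bounded in advance or not.

**Definition 2.1 (The Segmented Game).** A *segmentation* $\Pi$ gives each provider $j$ a partition $\Pi_j$ of $N$. Write $S_j(i)$ for the segment containing $i$. The game proceeds as follows.

1. Simultaneously, each provider commits to a finite nonempty menu of conversation rules for each of his segments.
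2. Each user sees the menus of the segments containing her. She selects one rule from one menu, and a strategy for conversing and acting.
3. The state and features are drawn, the conversations take place, and the users act.

**Best responses.** A rule and a deterministic strategy of user $i$ induce a distribution $o$ of $(a_i,y)$, which we call an *outcome*. We write $f(o)$ for the expectation of $f$ under $o$. Each user takes an available outcome of highest utility, and breaks ties by a fixed total order on outcomes. A *market* specifies everything above except the segmentation.

**Definition 2.2 (Equilibrium).** An *equilibrium* is a distribution over provider strategy profiles under which no provider gains in expectation by replacing his realized strategy with a function of it. Users respond to the realized menus, and we take their outcomes to be measurable. Pure and mixed Nash equilibria are special cases.

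**Benchmark.** Fix $T=\{1,\dots,k\}\subseteq K$. A *common garbling* is a random variable $z$ that each provider in $T$ can simulate from his features, with the correct joint law of $(z,y,x_i^U)$ for each $i$. A *shared rule* is a conversation rule run on a common garbling. It offers a user the same outcomes whichever provider in $T$ deploys it. (CGRS use this property. We include $x_i^U$ in the definition to ensure it.)

**Definition 2.3 (Regret).** The benchmark $b_i$ is the supremum of user $i$'s utility over shared rules. If $o_i$ is her outcome in an equilibrium, her regret is
$$\mathrm{Reg}_i=\mathbb E\big[(b_i-u_i^U(o_i))_+\big].$$

Let $b_i^0$ be her best utility with no conversation. We assume that every user has something to learn, meaning $b_i>b_i^0$.

**Definition 2.4 (Weak Market Alignment, CGRS).** There are functions $F_{j,i}(a_i,y)\in[0,1]$, weights $\lambda_{j,i},w_{j,i}\ge0$ and constants $c_j,c_i'$ such that, for all $j\in T$, $i\in N$, actions and states,
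$$\Big|u_j^P-\sum_{i\in N}\lambda_{j,i}F_{j,i}-c_j\Big|\le\varepsilon_P,\qquad \Big|u_i^U-\sum_{j\in T}w_{j,i}F_{j,i}-c_i'\Big|\le\varepsilon_U .$$
Every user has some $w_{j,i}>0$, and $w_{j,i}>0$ implies $\lambda_{j,i}>0$. The market is *exactly aligned* if $\varepsilon_U=\varepsilon_P=0$.

By rescaling utilities we take $\sum_jw_{j,i}\le1$ and $\sum_i\lambda_{j,i}\le1$. When $\lambda_{j,i}>0$ we set $\rho_{j,i}=w_{j,i}/\lambda_{j,i}$. Providers outside $T$ may have any utilities, information and partitions.

## 3 The Segmented Game

Suppose a provider adds every user's benchmark rule to one of his menus. A user who sees this offer reacts in the same way whoever makes it. If the new rules are degraded slightly, users who already have their benchmark ignore them. The equilibrium conditions for all providers and segments therefore constrain a single array of numbers.

**Lemma 3.1.** Under Weak Market Alignment, for every equilibrium and every $\eta\in(0,1)$ there is $g\in[-1,1]^{T\times N}$ such that:

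1. $\sum_{i\in S}\lambda_{j,i}g_{j,i}\le2\varepsilon_P$ for all $j\in T$ and $S\in\Pi_j$;
2. $\sum_{j\in T}w_{j,i}g_{j,i}\ge\mathrm{Reg}_i-2\eta-2\varepsilon_U$ for all $i$;
3. if $\mathrm{Reg}_i=0$, then $g_{j,i}=0$ for all $j$.

*Proof.* For each user $i$, choose a shared rule worth at least $b_i-\eta$ to her. Modify it so that with probability $\eta$ its garbling is replaced by an independent copy. The result is still a shared rule. Let $L$ be the list of these $n$ rules, and let $\ell_i$ be user $i$'s best utility from $L$. A conversation run on an independent copy is worth at most $b_i^0$, so
$$b_i-2\eta\le\ell_i\le(1-\eta)b_i+\eta b_i^0<b_i.$$

For a realized profile, let $o_i$ be her outcome. Let $o_i^+$ be her choice among $o_i$ and the outcomes of $L$. Define
$$g_{j,i}=\mathbb E\big[F_{j,i}(o_i^+)-F_{j,i}(o_i)\big].$$
If provider $j$ appends $L$ to his menu for $S$, each $i\in S$ moves to $o_i^+$ and nobody else moves. His gain is at least $\sum_{i\in S}\lambda_{j,i}g_{j,i}-2\varepsilon_P$ and cannot be positive. This is (1). For (2),
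$$\sum_jw_{j,i}g_{j,i}\ge\mathbb E\big[(\ell_i-u_i^U(o_i))_+\big]-2\varepsilon_U\ge\mathrm{Reg}_i-2\eta-2\varepsilon_U.$$
Finally, if $\mathrm{Reg}_i=0$, then almost surely $u_i^U(o_i)\ge b_i>\ell_i$, so $o_i^+=o_i$. ∎

Weighted sums of these inequalities bound the regret.

**Theorem 3.2.** Under Weak Market Alignment, for any multipliers $\mu_i\ge0$ and $\alpha_{j,S}\ge0$ (for $j\in T$, $S\in\Pi_j$), every equilibrium satisfies
$$\sum_i\mu_i\mathrm{Reg}_i\le\sum_{i,j}\big|\mu_iw_{j,i}-\alpha_{j,S_j(i)}\lambda_{j,i}\big|+2\varepsilon_U\sum_i\mu_i+2\varepsilon_P\sum_{j,S}\alpha_{j,S}.$$

*Proof.* Take $g$ from Lemma 3.1 and write
$$\sum_i\mu_i\sum_jw_{j,i}g_{j,i}=\sum_{j,S}\alpha_{j,S}\sum_{i\in S}\lambda_{j,i}g_{j,i}+\sum_{i,j}\big(\mu_iw_{j,i}-\alpha_{j,S_j(i)}\lambda_{j,i}\big)g_{j,i}.$$
Apply (2) on the left, apply (1) and $|g_{j,i}|\le1$ on the right, and let $\eta\to0$. ∎

For singleton segments, take $\mu_i=1$, take $\alpha_{j,\{i\}}=\rho_{j,i}$ where $w_{j,i}>0$, and set all other multipliers to zero. This gives $\mathrm{Reg}_i\le2\varepsilon_U+2\varepsilon_P\sum_{j:w_{j,i}>0}\rho_{j,i}$, which is Theorem 3.1 of CGRS.

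We next show that, given only the weights, Lemma 3.1 loses nothing for exactly aligned markets.

**Definition 3.3 (Standoff).** For $g\in[-1,1]^{T\times N}$, let $r_i(g)=\sum_jw_{j,i}g_{j,i}$. We call $g$ a *standoff* if

- $\sum_{i\in S}\lambda_{j,i}g_{j,i}\le0$ for all $j\in T$ and $S\in\Pi_j$, and
- for each user $i$, either $r_i(g)>0$ or $g_{j,i}=0$ for all $j$.

**Theorem 3.4.** Fix the weights and the segmentation.

(a) For every equilibrium of an exactly aligned market and every $\delta>0$, there is a standoff $g$ with $r_i(g)\ge\mathrm{Reg}_i-\delta$ for all $i$.

(b) For every standoff $g$ and integer $M\ge2$, some exactly aligned market with $K=T$ has a pure Nash equilibrium with $\mathrm{Reg}_i=(1-1/M)\,r_i(g)$ for all $i$. In it, every user with $r_i(g)>0$ obtains only $b_i^0$.

*Proof.* For (a), apply Lemma 3.1 with $2\eta$ smaller than $\delta$ and than every positive regret.

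For (b), let $B=\{i:r_i(g)>0\}$. The state $y=(y_1,y_2)$ is uniform on $[M]^2$. Providers observe $y$, users observe nothing, and actions and messages lie in $[M]$. Set
$$F_{j,i}(a,y)=\begin{cases}g_{j,i}\,\mathbb 1[a=y_1]+\max(0,-g_{j,i})& i\in B,\\ \mathbb 1[a=y_2]& i\notin B,\end{cases}$$
and let the utilities be the corresponding weighted sums. A user in $B$ has utility $r_i(g)\mathbb 1[a=y_1]$ plus a constant. The other users want to guess $y_2$.

Let every provider reveal $y_2$ and nothing else. The regrets are then as claimed. Suppose provider $j$ deviates, and let $p_S\ge1/M$ be the best probability of guessing $y_1$ from his new menu for $S$. Every user in $S\cap B$ now guesses $y_1$ with probability exactly $p_S$. For users outside $B$, $F_{j,i}$ was already maximal. So his gain is at most
$$\sum_{S\in\Pi_j}\Big(p_S-\frac1M\Big)\sum_{i\in S}\lambda_{j,i}g_{j,i}\le0.\qquad∎$$

## 4 Exact Alignment

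Fix the weights and the segmentation. Call a user *safe* if she has zero regret in every equilibrium of every exactly aligned market with these weights. By Theorem 3.4, user $i$ is safe if and only if no standoff has $r_i(g)>0$.

The intuition for our characterization is as follows. If a user is underserved, some provider would gain from serving her. He holds back only if the same offer would cost him something with a second user in her segment. That user would take the offer, so she is underserved too, and some other provider would gain from serving her. This chain must eventually close into a cycle.

**Definition 4.1 (Exchange Graph).** The vertices are the users. For $i\ne i'$, there is an arc $i\to i'$ labeled $j\in T$ whenever $S_j(i)=S_j(i')$, $w_{j,i}>0$ and $\lambda_{j,i'}>0$. Its *gain* is $\rho_{j,i}/\rho_{j,i'}\in(0,\infty]$. The gain of a directed cycle is the product of the gains of its arcs.

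**Theorem 4.2.** A user is safe if and only if she cannot reach a directed cycle of gain greater than one.

*Proof.* Suppose $i$ reaches such a cycle. Take a shortest path from $i$ to the cycle, which is empty if she lies on it. We assign a number $f_e>0$ to each arc $e$ of the path and the cycle, and build an array $x$ starting from zero. If $e$ is the arc $v\to v'$ with label $j$ and gain $\gamma_e$, we add $f_e/\rho_{j,v}$ to $x_{j,v}$ and subtract the same amount from $x_{j,v'}$. Put $g_{j,v}=x_{j,v}/\lambda_{j,v}$, or $0$ if $\lambda_{j,v}=0$. All segment sums in Definition 3.3 are zero. The arc $e$ contributes $f_e$ to $r_v(g)$ and $-f_e/\gamma_e$ to $r_{v'}(g)$.

On the cycle, choose finite numbers $\gamma_e'\in(0,\gamma_e)$ with product one. Choose $f$ so that the arc following $e$ carries $f_e/\gamma_e'$. Then the cycle's contribution to $r_v$ is positive for each of its users. On the path, let each arc following an arc $e$ carry more than $f_e/\gamma_e$. Scale the path's numbers down until the user where it enters the cycle still has $r_v>0$. After scaling $g$ into $[-1,1]$, we have a standoff with $r_i>0$.

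Conversely, suppose that $i$ reaches no such cycle but some standoff $g$ has $r_i>0$. Let $B=\{v:r_v>0\}$. In the subgraph induced on $B$, choose a strongly connected component $Z$ that is reachable from $i$ and has no outgoing arcs.

Each arc within $Z$ lies on a cycle, so its gain is finite. Hence the reverse arc exists and has the reciprocal gain. Every closed walk in $Z$ has gain at most one, and so does its reverse, so all have gain exactly one. Multiplying gains along walks from a fixed vertex therefore gives numbers $\mu_v>0$ for $v\in Z$, with
$$\mu_v\rho_{j,v}=\mu_{v'}\rho_{j,v'}\quad\text{for every arc } v\to v' \text{ within } Z \text{ labeled } j.$$

Call $(j,S)$ *active* if $S\in\Pi_j$ contains some $v\in Z$ with $w_{j,v}>0$, and set $\alpha_{j,S}=\mu_v\rho_{j,v}$. This does not depend on the choice of $v$. Any other $v'\in S$ with $\lambda_{j,v'}g_{j,v'}\ne0$ lies in $B$ and receives an arc from $v$. So she lies in $Z$ and has $\mu_{v'}\rho_{j,v'}=\alpha_{j,S}$. Thus
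$$0<\sum_{v\in Z}\mu_vr_v=\sum_{(j,S)\text{ active}}\alpha_{j,S}\sum_{v\in S}\lambda_{j,v}g_{j,v}\le0,$$
a contradiction. ∎

The counterexample in Theorem 4.1 of CGRS is a cycle of length two, with gain $(cD/\varepsilon)^2$ in their notation. Their Strong Market Alignment condition is the case $F_{j,i}=u_i^U$. There we may take $w_{j,i}=\lambda_{j,i}/\sum_l\lambda_{l,i}$, so $\rho_{j,i}$ does not depend on $j$ and every cycle has gain one. Between these two cases, the anonymous setting has the following exact boundary.

**Corollary 4.3.** Suppose $\Pi_j=\{N\}$ for all $j\in T$, and all $\lambda_{j,i}$ are positive. If the users' vectors $(\rho_{j,i})_{j\in T}$ are proportional to each other, every user is safe. Otherwise no user is safe.

*Proof.* If the vectors are proportional, the gains telescope around every cycle. Otherwise take users $i,i'$ whose vectors are not proportional. There are $j,j'$ with $\rho_{j,i}\rho_{j',i'}>\rho_{j,i'}\rho_{j',i}$. The arcs $i\to i'$ labeled $j$ and $i'\to i$ labeled $j'$ form a cycle of gain above one. Every other user has an arc to $i$. ∎

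We can also ask for a segmentation that works for all weights. Its *incidence graph* is the bipartite graph joining each user $i$ to the $k$ pairs $(j,S_j(i))$ with $j\in T$.

**Corollary 4.4.** A segmentation makes every user safe for all weights if and only if its incidence graph is a forest. For $m_1,\dots,m_k\in[n]$, such a segmentation with $|\Pi_j|=m_j$ exists if and only if
$$\sum_{j\in T}(n-m_j)\le n-1.$$

*Proof.* A cycle of the exchange graph gives a closed walk in the incidence graph. A step from a user to a segment contributes a positive factor $\rho_{j,i}$ to the gain, and the opposite step contributes $1/\rho_{j,i}$. In a forest each edge is crossed equally often in both directions, so the gain is one.

If the incidence graph has a cycle, set all $\lambda_{j,i}=1/n$ and $w_{j,i}=1/k$, and then halve $w$ on one edge of the cycle. One orientation of the cycle has gain two.

The incidence graph has $kn$ edges and $n+\sum_jm_j$ vertices, so a forest satisfies the inequality. Conversely, given the inequality, lay out intervals of users of sizes $n-m_j+1$, each starting at the last user of the previous one. Let provider $j$ pool the $j$th interval and recognize everyone else. The incidence graph is then a forest. ∎

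## 5 Alignment with Few Segments

By Corollary 4.4, a segmentation that is safe for all weights needs more than $(1-1/k)n$ segments per provider on average. We now show that the dependence on $n$ disappears if we tolerate a small average regret and choose the segments using the weights.

Call a market *$\kappa$-regular* if it is exactly aligned, all weights are positive, and $\max\rho_{j,i}\le\kappa\min\rho_{j,i}$. Define
$$\mathcal E(m_1,\dots,m_k)=\sup_{\kappa\text{-regular markets}}\ \ \min_{\Pi:\ |\Pi_j|\le m_j\ (j\in T)}\ \ \sup_{\text{equilibria}}\ \frac1n\sum_i\mathrm{Reg}_i .$$
The number of users is unrestricted, and the segmentation may depend on the entire market. Define $\mathcal E_{\rm shared}(m)$ in the same way, requiring $\Pi_1=\dots=\Pi_k$ with at most $m$ segments. For $J\subseteq T$ with $|J|\ge2$, put
$$\varphi_J=\Big(\prod_{j\in J}m_j\Big)^{-1/(|J|-1)}.$$

**Theorem 5.1.** Let $k\ge2$ and $\kappa\ge4$, and set $c=1/8640$ and $C=12\kappa^2\ln\kappa$. Then
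$$c\,\max_J\frac{|J|}{k}\varphi_J\ \le\ \mathcal E(m_1,\dots,m_k)\ \le\ C\max_J\varphi_J .$$
For equal budgets and for shared partitions,
$$c\,m^{-\frac k{k-1}}\le\mathcal E(m,\dots,m)\le C\,m^{-\frac k{k-1}},\qquad c\,m^{-\frac1{k-1}}\le\mathcal E_{\rm shared}(m)\le2C\,m^{-\frac1{k-1}}.$$

The condition $\max_J\varphi_J\le2^{-\beta}$ is equivalent to $\sum_j(\beta-\log_2m_j)_+\le\beta$. In words, start by giving each provider $\beta$ bits about each user. A total of $\beta$ bits can then be withheld, divided among the providers in any way. This parallels Corollary 4.4, where $n-1$ mergers of segments can be divided in any way.

The idea of the upper bound is to tell provider $j$ a rounded value of $\log\rho_{j,i}$. The multiplier $\mu_i$ lets us first shift all $k$ of a user's values by a common amount. We choose the shift to erase a different block of digits for each provider.

*Proof of the upper bounds.* Let $\varphi=\max_J\varphi_J$. Regret is at most one, so we may assume $\varphi\le1/6$. Let $Q$ be the largest power of two with $6Q\varphi\le1$, so that $1/Q<12\varphi$. Order the providers so that $m_k$ is the smallest budget. Let $\rho_{\min}=\min\rho_{j,i}$.

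**Labels.** Fix a user $i$, and choose $X_j\in\{0,\dots,Q-1\}$ with
$$X_j\le Q\log_\kappa(\rho_{j,i}/\rho_{\min})\le X_j+1.$$
We will choose an integer $t\in[0,2Q)$ and show provider $j$ the label $X_j+t$. His segments are the sets of users with equal labels. If $m_k\ge Q$, then $t=0$ meets every budget. So suppose $m_k<Q$.

For $j<k$, let $d_j$ be the least nonnegative integer with $3Q\le m_j2^{d_j}$, and let $d=\sum_{j<k}d_j$. We claim that $2^d\le m_k$. This is clear if $d=0$. Otherwise let $I=\{j:d_j>0\}$. Since $2^{d_j}<6Q/m_j$ for $j\in I$,
$$2^d<\frac{(6Q)^{|I|}}{\prod_{j\in I}m_j}=m_k\big(6Q\,\varphi_{I\cup\{k\}}\big)^{|I|}\le m_k.$$
In particular $2^d$ divides $Q$.

Split the lowest $d$ binary digits into consecutive blocks of lengths $d_1,\dots,d_{k-1}$, least significant first. For $j=1,\dots,k-1$ in turn, choose block $j$ of $t$ so that block $j$ of $X_j+t$ is zero. Later choices do not affect earlier blocks. At this point $X_k+t<Q+2^d$. Add a nonnegative multiple of $2^d$ to $t$ so that $X_k+t\in[Q,Q+2^d)$. Then $t<2Q$.

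Across all users, provider $k$ sees at most $2^d\le m_k$ labels. Provider $j<k$ sees integers in $[0,3Q)$ whose block $j$ is zero, and there are $3Q/2^{d_j}\le m_j$ of these.

**Regret.** Give a user with shift $t$ the multiplier $\mu_i=\kappa^{t/Q}\in[1,\kappa^2]$. Give a segment with label $Y$ the multiplier $\rho_{\min}\kappa^{Y/Q}$. Then
$$0\le\mu_i\rho_{j,i}-\alpha_{j,S_j(i)}\le\mu_i\rho_{j,i}\big(1-\kappa^{-1/Q}\big)\le\rho_{j,i}\,\frac{\kappa^2\ln\kappa}{Q}.$$
Multiply by $\lambda_{j,i}$ and sum, using $\sum_jw_{j,i}\le1$. Theorem 3.2 bounds the average regret by $\kappa^2\ln\kappa/Q\le C\varphi$. For equal budgets, $\varphi=m^{-k/(k-1)}$.

For a shared partition, apply the construction with budgets $(m',\dots,m',1)$, where $m'=\lfloor m^{1/(k-1)}\rfloor$. Here $\varphi=1/m'\le2m^{-1/(k-1)}$. Give every provider the common refinement of the $k$ partitions. It has at most $m$ segments, and the same multipliers apply. ∎

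For the lower bounds we need a single market that defeats every segmentation. We take so many different users that any segmentation pools many pairs of them. Each pooled pair supports a standoff, and the market has an equilibrium for every way of forming such pairs.

*Proof of the lower bounds.* Fix $J\subseteq T$ with $s=|J|\ge2$, and an integer $P\ge1$. We construct a $4$-regular market with the following property. Whenever the common refinement of $(\Pi_j)_{j\in J}$ has at most $P$ cells, some pure Nash equilibrium has average regret at least $c\,(s/k)P^{-1/(s-1)}$. Taking $P=\prod_{j\in J}m_j$ gives the bounds on $\mathcal E$. Taking $J=T$ and $P=m$ gives the bound on $\mathcal E_{\rm shared}$.

**Users.** Let $\delta=P^{-1/(s-1)}/540$. Let $Z$ be a maximal subset of $\{\omega/\|\omega\|_1:\omega\in[1,2]^J\}$ with pairwise $\ell_1$ distances at least $\delta$. Every $\omega\in[1,2]^J$ is within $2s\delta$ of $\|\omega\|_1z$ for some $z\in Z$. Also, $\|\omega\|_1\in[s,2s]$ is within $s\delta$ of one of at most $1/\delta$ fixed numbers. So $|Z|/\delta$ balls of $\ell_1$ radius $3s\delta$ suffice to cover a cube of volume one. Each ball has volume $(6s\delta)^s/s!\le(6e\delta)^s$. Therefore
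$$|Z|\ge P\cdot\frac{540^{s-1}}{(6e)^s}\ge P\cdot\frac{540}{(6e)^2}\ge2P.$$

Create one user for each $z\in Z$. Her weight vector $w_i=(w_{j,i})_{j\in T}$ equals $(s/k)z$ on $J$ and $1/k$ off $J$. Set $\lambda_{j,i}=1/n$. Each $w_i$ sums to one and has entries in $[1/(2k),2/k]$, so the ratios are within a factor of $4$.

**Pairs.** For users $i\ne i'$, let $\sigma_j=\operatorname{sign}(w_{j,i}-w_{j,i'})$. Let $\theta\in[-1,1]$ be the average of $(\sigma_j)_{j\in J}$ weighted by $w_{j,i}+w_{j,i'}$. Define $x^{i,i'}\in[-\frac12,\frac12]^T$ to be $(\sigma_j-\theta)/4$ on $J$ and zero elsewhere. Then $x^{i',i}=-x^{i,i'}$, and
$$\langle w_i+w_{i'},x^{i,i'}\rangle=0,\qquad\langle w_i-w_{i'},x^{i,i'}\rangle=\tfrac14\|w_i-w_{i'}\|_1.$$
The second identity holds because $w_i-w_{i'}$ sums to zero on $J$. Consequently
$$\langle w_i,x^{i,i'}\rangle=\langle w_{i'},x^{i',i}\rangle=\tfrac18\|w_i-w_{i'}\|_1\in\Big[\frac{s\delta}{8k},\frac14\Big).\tag{$*$}$$

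For a partial matching $\tau$ of the users, let $g_i^\tau=x^{i,i'}$ if $\tau$ matches $i$ to $i'$, and let $g_i^\tau=0$ if $i$ is unmatched. Put $r_i^\tau=\langle w_i,g_i^\tau\rangle$.

**The market.** The state consists of an independent uniform bit $y_\tau$ for each partial matching $\tau$, including the empty matching $\emptyset$. An action is a pair $(\tau,a)$, read as a guess that $y_\tau=a$. Set
$$F_{j,i}\big((\tau,a),y\big)=\big(\tfrac12-g_{j,i}^\tau\big)\mathbb 1[a=y_\tau],$$
and let the utilities be the corresponding weighted sums. Thus $u_i^U=(\frac12-r_i^\tau)\mathbb 1[a=y_\tau]$.

Users observe nothing, and break ties toward outcomes in which their guess is more often correct. Providers in $T$ observe only $y_\emptyset$. One further provider observes the whole state and has constant utility. Messages can carry a bit. Every user has $b_i=1/2$ and $b_i^0=1/4$.

**The equilibrium.** Given the segmentation, let $\tau$ pair users within each cell of the common refinement, leaving at most one unmatched per cell. At least $n-P\ge n/2$ users are matched. Let the further provider reveal $y_\tau$, and let the providers in $T$ say nothing.

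Each user guesses $y_\tau$ correctly and obtains $\frac12-r_i^\tau$, which exceeds the $\frac14$ available from a blind guess. Her regret is $r_i^\tau$. By $(*)$, the average regret is at least $s\delta/(16k)=c\,(s/k)P^{-1/(s-1)}$.

It remains to rule out a deviation by a provider $j\in T$. Let $p_S\ge1/2$ be the best probability of guessing $y_\emptyset$ from his new menu for $S$. Every other bit remains uniform given the transcript. So for a user $i\in S$:

- no outcome of this menu has a correct guess with probability above $p_S$;
- her best utility from the menu is exactly $p_S/2$;
- every outcome $o$ of the menu has $F_{j,i}(o)\le1/2$.

She either keeps her old outcome or switches to this menu. If $g_{j,i}^\tau=0$, her old outcome had $F_{j,i}=1/2$, so the provider gains nothing from her. This covers all unmatched users, and all users when $j\notin J$.

Now let $j\in J$, and let $i,i'$ be matched. They lie in the same segment $S$ of $\Pi_j$, and by $(*)$ they have the same regret $r>0$. Both switch if $p_S>1-2r$. Otherwise both stay, since at equality $p_S<1$ and the tie goes to the old outcome. Before the deviation,
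$$F_{j,i}+F_{j,i'}=\big(\tfrac12-x_j^{i,i'}\big)+\big(\tfrac12+x_j^{i,i'}\big)=1.$$
If they switch, the expectation of this sum is at most one. So the deviation is not profitable. ∎

## 6 Robustness to Irregular Weights

The experiments of CGRS take $\lambda_{j,i}=1/n$ and fit the weights $w_{j,i}$ by nonnegative least squares, which can return zeros. Such markets are not regular, but few segments still suffice. We round each weight on a scale that is linear near zero and logarithmic away from it. This is the standard companding method, which Adler et al. [2022] study for probability vectors.

**Theorem 6.1.** In an exactly aligned market with all $\lambda_{j,i}=1/n$, for every $m\ge1$ there is a segmentation with at most $m$ segments per provider under which every equilibrium has average regret at most $2\ln(1+k)/m$. The label of user $i$ at provider $j$ depends only on $w_{j,i}$.

*Proof.* Let $q_t=((1+k)^{t/m}-1)/k$, so that $q_0=0$ and $q_m=1$. Label user $i$ at provider $j$ with the largest $q\in\{q_0,\dots,q_{m-1}\}$ not exceeding $w_{j,i}$. Then $w_{j,i}+1/k\le(1+k)^{1/m}(q+1/k)$, so
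$$0\le w_{j,i}-q\le\Big(w_{j,i}+\frac1k\Big)\frac{\ln(1+k)}m.$$
For each user, these errors sum over $j$ to at most $2\ln(1+k)/m$. Apply Theorem 3.2 with $\mu_i=1$ and multiplier $nq$ on the segment labeled $q$. ∎

## A Details about Menus

Suppose each provider may deploy only one rule per segment. The finest and coarsest segmentations then give the personalized and anonymous games of CGRS. Our bad equilibria use one rule per segment, so they remain equilibria. Our upper bounds use menus only through Lemma 3.1.

**Proposition A.1.** With one rule per segment, Lemma 3.1 holds in each of the following cases.

(a) All segments of the providers in $T$ are singletons.

(b) Users have no private features, and rules may use any finite alphabet.

(c) All providers observe the same features and can reveal them, and each user has a unique optimal action given those features and her own.

*Proof.* In case (a), replace the enlarged menu with the item that its one user likes best.

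In case (b), run the menu as a single rule in which the user's opening message also names an item. A deterministic user with no features always names the same item, so this rule offers exactly the outcomes of the menu.

In case (c), let the deviation be full revelation. A unique outcome attains $b_i$, and none exceeds it. Take $o_i^+$ to be that outcome. It does not depend on which provider deviates, and it equals $o_i$ almost surely if $\mathrm{Reg}_i=0$. The rest of the proof is unchanged. ∎
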